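\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{exm}{Example}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lmm}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title{\LARGE \bf Stabilizing Acyclic Queuing Networks with Model Data-Independent Routing:\\ A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control policy for a queuing network is model data-independent (MDI) if it uses neither the arrival rates nor the service rates. Xie and Jin studied such policies for acyclic multi-class networks with Poisson arrivals and class-independent exponential service. Their main theorem says that every stabilizable network of this kind admits a stabilizing centralized MDI policy and, more specifically, that their join-the-shortest-route (JSR) policy is one. We give a short proof of the first assertion. Our policy only selects a route for each arriving job, and it works with first-come-first-serve or any other work-conserving Markovian sequencing rule. The proof bounds the drift by a sum of one-variable polynomials with negative leading coefficients. We also show that the second assertion is false: with uniform random tie-breaking, the JSR policy is unstable on a stabilizable network with two servers and one class.
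\end{abstract}

\section{Introduction}

A network controller can usually count the jobs in the system more easily than it can estimate the rates at which they arrive and are served. Xie and Jin \cite{xie} call a policy \emph{model data-independent (MDI)} if it depends on the topology and the current state but not on these rates. The basic question is whether such a policy can keep the queues stable whenever some policy can.

We study this question in the setting of \cite{xie}: open acyclic networks with several job classes, Poisson arrivals, and exponential service at rates that depend only on the server. The main theorem of that paper, \cite[Theorem 1]{xie}, is stated in two forms. In the abstract and introduction, it says that a stabilizing centralized MDI policy exists for every stabilizable network. In the body, it says that a particular policy, called join-the-shortest-route (JSR), has this property. Our results, both in the above setting, are the following:
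\begin{enumerate}
\item The first form holds. An explicit MDI routing rule, combined with any work-conserving Markovian sequencing rule, stabilizes every stabilizable network (Theorem~\ref{thm_main}).
\item The second form is false. The JSR policy, with its random ties broken uniformly, is unstable on a stabilizable two-server network for every permitted choice of its parameters (Theorem~\ref{thm_jsr}).
\end{enumerate}
Thus we do not prove the statement about JSR itself, which cannot be proved. We replace the policy and retain the class of networks, the stability region, and the notion of stability. The separate theorem of \cite{xie} on decentralized single-class control is not treated here.

Joining the shortest queue is the best-known MDI rule, but it can be unstable in networks \cite{dai}. The argument in \cite{xie} therefore expands the network into its routes and applies piecewise-linear test functions in the manner of Down and Meyn \cite{down}. The simplest valid proof of the existence statement that we know of adapts the back-pressure policy of Tassiulas and Ephremides \cite{tassiulas}. That policy is MDI in this model and also handles cycles, but it controls sequencing and idling as well as routing. Closer to our policy are rules that assign each arrival a shortest path under congestion-dependent lengths. Andrews et al.\ \cite{andrews} give such a rule for adversarial traffic, with parameters tuned to a bound on the load. The closest one is due to Sinha and Modiano \cite{sinha}, who charge each arrival at once to a virtual queue at every link of its route. They stabilize the virtual queues by a drift argument, and then obtain rate stability of the physical queues from a priority rule and a second, sample-path argument.

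Our proof borrows several ideas. Minimizing the drift and comparing with an unknown feasible flow comes from \cite{tassiulas}, and charging a job to its whole route is as in \cite{andrews,sinha}. Weight functions and exponents that vary from queue to queue have been used in single-hop scheduling \cite{eryilmaz,markakis}. The principle that an empty buffer should carry a negligible weight is emphasized by Meyn \cite{meyn}, and it also underlies the discounting of downstream queues in \cite{xie}.

The step that we have not found elsewhere is to let the \emph{exponents increase in the upstream direction}. If a server is idle, all jobs that still need it are upstream. The service that it fails to provide is then a lower-order term in the drift. As a result, a single drift estimate on the physical network suffices, and the order of service never enters. Remark~\ref{rem_compare} compares this proof with the earlier ones.

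Section~\ref{sec_model} describes the model and derives the capacity condition. Section~\ref{sec_criterion} puts Foster's criterion in the form that we need. Section~\ref{sec_main} proves Theorem~\ref{thm_main}. Section~\ref{sec_jsr} gives the counterexample and is not needed for that proof. Section~\ref{sec_conclude} concludes.

\section{Multi-class queuing network}
\label{sec_model}

There are $N$ \emph{servers} with unlimited buffers and a finite set $\mathcal C$ of \emph{classes}. Class-$c$ jobs arrive as a Poisson process of rate $\lambda_c\ge0$. Each of them travels along a \emph{route}, i.e.\ a sequence of servers, from a finite nonempty set $\mathcal R_c$. We write $\mathcal R$ for the disjoint union of these sets. Server $n$ has a Poisson clock of rate $\mu_n>0$, and a ring of the clock completes the service in progress, if there is one. All these Poisson processes are independent. Since the network is acyclic, we can label the servers $1,\dots,N$ so that \emph{the labels strictly decrease along every route}.

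\begin{exm}
\label{exm_two}
Take two servers with $\mu_1=\mu_2=1$ and one class with arrival rate $\lambda$ and routes
\[
r_1=(1),\qquad r_2=(2),\qquad r_3=(2,1).
\]
If $\lambda<2$, then choosing between $r_1$ and $r_2$ by a fair coin yields two stable $M/M/1$ queues.
\end{exm}

A \emph{policy} may route jobs, sequence them with or without preemption, and hold them at servers. It does not see the future, and it makes the network a Markov process, possibly with auxiliary state variables. As in \cite{xie}, the network is \emph{stable} if this process is positive Harris recurrent, and \emph{stabilizable} if it is stable under some policy. The following standard capacity condition is stated without proof in \cite{xie}, so we supply one.

\begin{lmm}
\label{lmm_flow}
If the network is stabilizable, then there are numbers $\xi_r\ge0$, $r\in\mathcal R$, such that
\begin{align}
\sum_{r\in\mathcal R_c}\xi_r=\lambda_c\quad\text{for all }c,
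\qquad
\rho_n:=\sum_{r\ni n}\xi_r<\mu_n\quad\text{for all }n.
\label{eq_flow}
\end{align}
\end{lmm}

\noindent\emph{Proof.}
Run a stabilizing policy in steady state, so that the law of the number $Q(t)$ of jobs in the network does not depend on $t$. Let $A_c(t)$ count the class-$c$ arrivals in $(0,t]$, and let $D_r(t)$ count the jobs that both arrive and complete route $r$ in $(0,t]$. The ratios $\E D_r(t)/t$ are bounded, so they converge to limits $\xi_r$ along some sequence of integers $t\to\infty$. Moreover,
\[
0\le A_c(t)-\sum_{r\in\mathcal R_c}D_r(t)\le\min\{Q(t),A_c(t)\}.
\]
After division by $t$, the right side tends to zero in probability and is bounded in $L^2$, so its mean tends to zero. This gives the equalities in \eqref{eq_flow}.

Next, fix $n$ and choose $K$ with $\Pr\{Q(0)\le K\}>0$. Consider the event that $Q(j)\le K$, no job arrives in $(j,j+1]$, and clock $n$ rings more than $K$ times in that interval. Its probability $\delta$ is positive and independent of $j$. On this event some ring completes no service, because no job visits $n$ twice. Hence $\sum_{r\ni n}\E D_r(t)\le(\mu_n-\delta)t$ for integer $t$, and $\rho_n<\mu_n$.
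\hfill$\square$

\section{Stability criterion}
\label{sec_criterion}

In this section and the next, each job is assigned its entire route on arrival. The \emph{state} $x$ consists of one ordered list per server, which records the routes of the jobs there. Sequencing is \emph{work-conserving and Markovian}: every nonempty server serves the head of its list, and at each transition the lists may be reordered by a state-dependent, possibly random, rule. This covers first-come-first-serve (FCFS) as well as preemptive and non-preemptive priorities.

\subsection{Backlogs}

Let $q_n$ be the number of jobs at server $n$. The \emph{backlog} $w_n\ge q_n$ is the number of jobs, anywhere in the network, that have yet to complete a service at $n$. This is the usual total workload of the server, measured in jobs. It has two immediate properties:
\begin{enumerate}
\item[(B1)] An arrival on route $r$ raises $w_n$ by one for each $n\in r$. A service completion at $n$ lowers $w_n$ by one. No other changes occur.
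\item[(B2)] If $q_n=0$, then $w_n\le\sum_{m>n}w_m$. Indeed, each job counted by $w_n$ is then at some server $m>n$.
\end{enumerate}

\subsection{Stability from a polynomial drift bound}

Let $\LL$ denote the generator, so that $\LL V(x)$ is the sum, over the transitions out of $x$, of the rate times the change in $V$. We use Foster's criterion \cite[Theorem 4.2]{meyntweedie} in the following form. Consider a continuous-time Markov chain on a countable set, with bounded jump rates and finitely many transitions out of each state. If some state can be reached from every state, and some function $V\ge0$ satisfies $\LL V\le-1$ outside a finite set, then the chain is positive Harris recurrent.

\begin{prp}
\label{prp_criterion}
Suppose that $V\ge0$ and that $\LL V\le\sum_{m=1}^Nh_m(w_m)$ in every state, where each $h_m$ is a nonconstant polynomial with a negative leading coefficient. Then the network is stable.
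\end{prp}

\noindent\emph{Proof.}
Each $h_m$ is bounded above on $[0,\infty)$ and tends to $-\infty$. So $\LL V\le-1$ once $\max_mw_m$ is large enough, which leaves out only finitely many states. The empty state can be reached from every state by service completions. Foster's criterion applies.
\hfill$\square$

\section{Centralized control for multiple classes}
\label{sec_main}

We give server $n$ the price $(w_n+1)^n$. Note that the exponent is the label of the server.

\begin{dfn}[Join-the-cheapest-route (JCR) policy]
An arriving class-$c$ job is assigned a route $r\in\mathcal R_c$ that minimizes
\[
\ell_r(x):=\sum_{n\in r}(w_n+1)^n.
\]
Ties are broken in a fixed order or at random.
\end{dfn}

This rule uses only the topology and the backlogs, and it has no parameters to tune. Together with FCFS, it is therefore a centralized MDI policy.

\begin{thm}[Stability of JCR policy]
\label{thm_main}
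Consider an acyclic multi-class network as in Section~\ref{sec_model}. With any work-conserving Markovian sequencing rule, the network is stable under the JCR policy if and only if it is stabilizable. In particular, a stabilizing centralized MDI policy exists exactly when the network is stabilizable.
\end{thm}

Subsection~\ref{sub_example} illustrates the role of the exponents, and Subsection~\ref{sub_proof} contains the proof.

\subsection{Numerical example}
\label{sub_example}

Keep only the route $(2,1)$ in Example~\ref{exm_two}, and let $\lambda=\frac34$. Suppose that $s\ge1$ jobs are at server 2 and none at server 1, so that $w_1=w_2=s$. Each arrival raises both backlogs, but only server 2 is working. A test function that treats the servers alike, such as $\sum_{j\le w_1}j+\sum_{j\le w_2}j$, has the positive drift $\frac32(s+1)-s$. For $\sum_{j\le w_1}j+\sum_{j\le w_2}j^2$, the drift is
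\[
\tfrac34(s+1)+\tfrac34(s+1)^2-s^2,
\]
which is at most $-1$ for $s\ge10$. The idle server no longer affects the leading term.

\subsection{Proof of Theorem~\ref{thm_main}}
\label{sub_proof}

A network that is stable under JCR is stabilizable by definition. Conversely, let the network be stabilizable, take $\xi_r$ and $\rho_n$ from Lemma~\ref{lmm_flow}, and put
\[
V(x):=\sum_{n=1}^N\sum_{j=1}^{w_n}j^n.
\]

\paragraph{External arrivals.}
By (B1), an arrival on route $r$ raises $V$ by exactly $\ell_r$. A minimum is at most an average, so arrivals contribute to $\LL V$ the amount
\begin{align}
\sum_{c}\lambda_c\min_{r\in\mathcal R_c}\ell_r
\le\sum_{r}\xi_r\ell_r
=\sum_m\rho_m(w_m+1)^m.
\label{eq_arrivals}
\end{align}

\paragraph{Service completions.}
By (B1), a completion at $n$ lowers $V$ by exactly $w_n^n$. If $q_n=0$, then (B2) shows that either $w_n=0$ or $w_n\le Nw_m$ for some $m>n$. So completions contribute
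\begin{align}
-\sum_{n:\,q_n>0}\mu_nw_n^n
\le-\sum_m\mu_mw_m^m+\sum_m\sum_{n<m}\mu_n(Nw_m)^n.
\label{eq_services}
\end{align}

Adding \eqref{eq_arrivals} and \eqref{eq_services} gives $\LL V\le\sum_mh_m(w_m)$, where
\[
h_m(s):=\rho_m(s+1)^m-\mu_ms^m+\sum_{n<m}\mu_n(Ns)^n.
\]
This polynomial has degree $m\ge1$ and leading coefficient $\rho_m-\mu_m<0$. By Proposition~\ref{prp_criterion}, the network is stable.
\hfill$\square$

\begin{rem}
\label{rem_compare}
The capacity condition and a drift criterion are common to this proof and the earlier ones. Beyond them, the argument of \cite{xie} uses an expanded network, three nested maxima, an analysis of bottlenecks, summation by parts, and a smoothing theorem. The back-pressure proof is much shorter than that. It still needs a queue for each class at each server, and rules for choosing the class, the next hop, and when to idle. It must also rearrange the drift into queue differences and sum these along routes to recover the queue lengths. The proof above has one counter per server and one decision per job, and its only estimates are \eqref{eq_arrivals} and \eqref{eq_services}.
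\end{rem}

\section{Instability of the JSR policy for a single class}
\label{sec_jsr}

We now show that the change of policy was necessary. The network is that of Example~\ref{exm_two}. As in Braess-type examples for queues \cite{cohen}, the harm is done by a superfluous route, here $r_3$, that consumes both scarce resources.

Let $u$ and $v$ be the numbers of jobs on $r_1$ and $r_2$. Let $y$ and $z$ be the numbers of jobs on $r_3$ that are at server 2 and server 1, respectively. Thus server 1 is shared by the queues $u,z$, and server 2 by the queues $v,y$. With one class and three routes, \cite[Definition 3]{xie} specializes as follows.

\begin{dfn}[JSR policy on Example~\ref{exm_two}]
\label{dfn_jsr}
Fix $\alpha=\beta\in[\frac23,1)$ and set
\[
f_1=u,\qquad f_2=v,\qquad f_3=\max\{y,\alpha(y+z)\}.
\]
The \emph{index} of $r_1$ and of $r_2$ is 1. The index of $r_3$ is 1 or 2, according to which term attains the maximum. The \emph{dominant} routes are those in a set $I\subseteq\{1,2,3\}$ that maximizes $\beta^{|I|-1}\sum_{i\in I}f_i$. The \emph{bottleneck} of a dominant route is the queue whose position on that route equals the index.
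\begin{enumerate}
\item (Routing) An arrival takes a route with the smallest $f_i$. Ties go to the largest index, and remaining ties are broken at random.
\item (Sequencing) A server with one bottleneck serves it. A server with two bottlenecks chooses between them at random.
\end{enumerate}
\end{dfn}

The last choice is random because the priority assigned to a bottleneck in \cite[Definition~3]{xie} depends only on its class. The third parameter $\gamma$ of that definition has no effect when there is one class. We take the random choices to be uniform and to be redrawn at each transition, so that two competing bottlenecks are each served at rate $\frac12$. The definition does not say which maximizer to use when there are several, or what a server without a bottleneck does. The next result holds for any Markovian way of making these choices.

\begin{thm}[Instability of JSR policy]
\label{thm_jsr}
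Let $1.95\le\lambda<2$ in Example~\ref{exm_two}. The network is stabilizable. However, under the JSR policy with any $\alpha=\beta\in[\frac23,1)$ and uniform random tie-breaking, the number $Q(t)$ of jobs satisfies
\[
\liminf_{t\to\infty}\frac{Q(t)}{t}\ge\frac{3}{440}
\]
almost surely, from every initial state.
\end{thm}

\subsection{Numerical example}

A single state shows where the argument of \cite{xie} breaks down. Take $\alpha=\beta=\frac34$ and $(u,v,y,z)=(5k,6k,4k,4k)$ with $k$ large. Then $(f_1,f_2,f_3)=(5k,6k,6k)$, all routes are dominant, and the bottlenecks are $u$, $v$, and $z$. Arrivals take $r_1$, of index 1, although $r_3$ has index 2. The proof in \cite[Section 4.2]{xie} uses that an arrival sent to a dominant route is sent to one of largest index, but the policy consults the index only to break ties. Near this state the test function of \cite{xie} equals $\frac9{16}\big(u+v+\frac34(y+z)\big)$, and its drift is
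\[
\tfrac9{16}\big(\lambda-\tfrac12-1-\tfrac38\big)>0
\qquad\text{for }\lambda>\tfrac{15}{8}.
\]
To prove instability, we need a function whose drift is positive in every state.

\subsection{Proof of Theorem~\ref{thm_jsr}}

Stabilizability was noted in Example~\ref{exm_two}. In a given state, let $p$ be the probability that an arrival takes $r_3$, and let $s_u,s_v,s_y,s_z$ be the rates at which the four queues are served. These rates vanish for empty queues, and they satisfy $s_u+s_z\le1$ and $s_v+s_y\le1$. Define the \emph{waste}
\[
\omega:=\lambda p+(1-s_u)+(1-s_v)\ge0.
\]
The idea is that routing pushes $u$ and $v$ together, while JSR wastes capacity whenever they meet.

\begin{lmm}
\label{lmm_waste}
If $u=v$, then $\omega\ge\frac12$.
\end{lmm}

\noindent\emph{Proof.}
If $f_3\le u$, then $r_3$ is a minimizer whose index is at least that of the other routes. Hence $p\ge\frac13$ and $\omega\ge\lambda/3\ge\frac12$.

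If $f_3>u$, then $r_3$ is dominant, since otherwise exchanging a member of $I$ for $3$ would increase the maximum. Its bottleneck is nonempty: index 1 gives $y=f_3>0$, and index 2 gives $\alpha(y+z)\ge y$ with $y+z>0$, which forces $z>0$ because $\alpha<1$. This bottleneck has at most one competitor, so it is served at rate at least $\frac12$. Hence $s_u\le\frac12$ or $s_v\le\frac12$.
\hfill$\square$

\medskip
Let $W:=3u+3v+4y+2z$. Using $s_y\le1-s_v$ and $s_z\le1-s_u$, we get
\begin{align}
\LL W=3\lambda+\lambda p-3s_u-3s_v-2s_y-2s_z\ge3\lambda-6+\omega.
\label{eq_W}
\end{align}
Next, let $G:=|u-v|$. If $u>v$, then no arrival takes $r_1$, so
\begin{align}
\LL G=-\lambda(1-p)-s_u+s_v\le-\lambda+\omega.
\label{eq_G1}
\end{align}
The same bound holds for $v>u$, by exchanging the roles of $u$ and $v$. If $u=v$, then
\begin{align}
\LL G=\lambda(1-p)+s_u+s_v=\lambda+2-\omega.
\label{eq_G2}
\end{align}
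Put $H:=11W-G$. By \eqref{eq_W}--\eqref{eq_G2} and Lemma~\ref{lmm_waste},
\[
\LL H\ge
\begin{cases}
34\lambda-66+10\omega\ \ge\ 34\lambda-66, & u\ne v,\\
32\lambda-68+12\omega\ \ge\ 32\lambda-62, & u=v.
\end{cases}
\]
Since $\lambda\ge1.95$, we have $\LL H\ge\frac3{10}$ in every state.

Let $X(t)$ be the state at time $t$. The jumps of $H(X(t))$ are bounded and occur at a bounded rate. Hence
\[
H(X(t))-H(X(0))-\int_0^t\LL H(X(\tau))\,d\tau
\]
is a martingale with variance $O(t)$, and it is $o(t)$ almost surely by the strong law for martingales. Therefore $\liminf_tH(X(t))/t\ge\frac3{10}$. The theorem follows because $H\le44(u+v+y+z)=44Q$.
\hfill$\square$

\section{Concluding remarks}
\label{sec_conclude}

In acyclic networks with Poisson arrivals and class-independent exponential service, MDI routing alone achieves the whole stability region. Neither preemption nor holding is needed. The proof depends on acyclicity through (B2) and does not extend as it stands to networks with cycles. The counterexample concerns the JSR policy as defined in \cite{xie}. It leaves open whether a different priority rule among bottlenecks would make that policy stable on every stabilizable network.

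\end{document}
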